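# No Place to Land: Large Learning Rates in Denoising Score Matching Leave No Stable Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizing effect of large learning rates in denoising score matching has been explained through the properties of linearly stable minima. We ask whether these minima exist. For one-dimensional data, two-layer ReLU networks, and a small noise level $\sigma$, the answer changes at a learning rate of order $\sigma/\sqrt{\log(1/\sigma)}$. Above this threshold, every critical point is unstable, whatever the width, and gradient descent converges only from a null set of initializations. Below it, stable minima exist but are rigid. As long as the learning rate is much larger than $\sigma^2$, their values on the training set approach a finite list of noiseless score matching estimators, which depends on neither the learning rate nor the width. Their excess risk is $\sigma^{-2}-O(1)$, within a constant of that of the zero function. These results hold for every sample of at least four distinct points.

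## 1 Introduction

Diffusion models are trained by denoising score matching (Hyvärinen, 2005; Vincent, 2011). The exact minimizer of this objective produces copies of the training data, so something must keep practical training away from it. Wu, Marion, Biau, and Boyer (2025) identified the learning rate $\eta$ as one such mechanism. For one-dimensional data and two-layer ReLU networks, they proved a lower bound on the excess risk of every linearly stable minimum, provided that $\sigma$ is small and $\eta\gtrsim\sigma^2$.

This invites a natural picture in which training settles at a flat minimum, and $\eta$ tunes how regular that minimum is. However, a bound on all stable minima does not say whether there are any. In overparameterized regression, critical points are plentiful, since a kink can rest anywhere between two data points. In denoising, the noise has full support, and every kink feels a force wherever it is. We are thus led to ask: *for which learning rates does a stable minimum exist, and what does it compute?*

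**Contributions.** We answer this question for the model of Wu et al. (2025). We first describe the stable points (Section 5), and then show that all of them are sharp (Section 6). Our findings can be summarized as follows.

**Theorem 1 (informal).** *Fix the training sample and let $\sigma\to0$. The following holds uniformly in the width.*

1. *If $\eta\gg\sigma/\sqrt{\log(1/\sigma)}$, no critical point of the risk is linearly stable.*
2. *If $\sigma^2\ll\eta\ll\sigma/\sqrt{\log(1/\sigma)}$ and both signs are well represented among the inner weights, stable minima exist. On the sample, each is close to a member of a finite list determined by the sample alone, and its excess risk is $\sigma^{-2}-O(1)$.*

At a fixed learning rate and small noise, gradient descent therefore fails to converge to a memorizing solution because it fails to converge at all. Where stable minima do exist, the learning rate only decides which entries of a fixed list survive. We also describe the flat, almost stationary points that remain above the threshold. They include the score of the Gaussian fitted to the sample, which Wu et al. (2025) observe numerically at large learning rates.

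## 2 Related work

**Minima stability.** Mulayoff et al. (2021) and Qiao et al. (2024) bound the regularity of stable minima in univariate regression, and Wu et al. (2025) adapt this approach to denoising. These works exclude stable minima with *small* risk. Lower bounds on the sharpness of all *global* minima are known for linear networks (Marion and Chizat, 2024; *Minimal sharpness of linear networks*, 2026). Ahn et al. (2022), following Lee et al. (2016), deduce non-convergence from the assumption that all stationary points are unstable. We establish this property for a ReLU network of arbitrary width, at every level of the risk.

**Landscape of univariate ReLU networks.** At a critical point, the residual is orthogonal to affine functions between suitable kinks. This fact is classical for free-knot splines; for networks, see Sahs et al. (2020) and Cheridito et al. (2021). Sahs et al. also show that data points can attract kinks, and Laurent and von Brecht (2018) show that nontrivial minima of the hinge loss are nondifferentiable. Etmann (2019) notes that losses involving input derivatives jump when an activation pattern changes. Our construction of wide local minima uses the neuron-splitting idea of Fukumizu and Amari (2000). The main new step is to show that, in score matching, a stable point *must* have a kink pressed against a data point.

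**Memorization and training dynamics.** Bonnaire et al. (2025) and Favero et al. (2025) explain the absence of memorization by early stopping. Marion and Wu (2026) observe that the benefits of large learning rates appear along the trajectory, and call for a theory that goes beyond stable minima. Our results show that such a theory is already necessary in dimension one.

## 3 The denoising risk at a glance

Fix $\mu>0$ and a sample $x_1<\dots<x_n$ with $n\geq4$. Write $z_i=\mu x_i$, let $\Delta$ be the smallest spacing between the $z_i$, and set $d(y)=\min_i|y-z_i|$. A *gap* is a connected component of $\mathbb R\setminus\{z_1,\dots,z_n\}$, bounded or not. With $\varphi$ the standard Gaussian density, the noisy sample has density $p(y)=\frac1{n\sigma}\sum_i\varphi\big(\frac{y-z_i}{\sigma}\big)$, so that
$$\frac{\varphi(d(y)/\sigma)}{n\sigma}\leq p(y)\leq\frac{\varphi(d(y)/\sigma)}{\sigma}.\tag{1}$$
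We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(p)$, and by $|\cdot|$ the Euclidean norm. The empirical optimal score is $s^\star=p'/p$. For Lipschitz $s$, the risk is
$$\begin{aligned}\mathcal R_n(s)&=\frac1n\sum_{i=1}^n\mathbb E_{Y\sim\mathcal N(z_i,\sigma^2)}\Big[\Big(s(Y)+\frac{Y-z_i}{\sigma^2}\Big)^2\Big]\\&=\frac1{\sigma^2}+\int(s^2+2s')\,p=\mathcal R_n(s^\star)+\|s-s^\star\|^2,\end{aligned}\tag{2}$$
by integration by parts. Moreover, $\mathcal R_n(s^\star)\to0$ as $\sigma\to0$ (Wu et al., 2025, Corollary 3).

**Asymptotic convention.** Put $L=\sqrt{2\log(1/\sigma)}$. Asymptotic statements refer to an arbitrary sequence $\sigma\to0$, along which the network, its width, and the learning rate may all vary. The resulting bounds are therefore uniform in these quantities.

## 4 Networks, stability, and kinks

**Model.** With $\phi$ the ReLU, we consider
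$$s_\theta=\frac1m\sum_{\ell=1}^m w_\ell\,\phi_\ell,\qquad\phi_\ell(y)=\phi\big(\varepsilon_\ell(y-\tau_\ell)\big),\qquad\theta=(w,\tau)\in\mathbb R^{2m}.$$
The *orientations* $\varepsilon_\ell\in\{\pm1\}$ are fixed, and $\rho$ is the proportion of the less frequent one. This is the model of Wu et al. (2025), with the bias $b_\ell$ replaced isometrically by the *kink* $\tau_\ell=-\varepsilon_\ell b_\ell$. They also impose $|w_\ell|\leq A$ for some $A\geq\sigma^{-6}$, but only study interior minima, so we drop this constraint. We write $\chi_\ell$ for the indicator of $\{\phi_\ell>0\}$.

**Stable points.** Gradient descent iterates the map $\theta\mapsto\theta-m\eta\nabla\mathcal R_n(\theta)$. We call $\theta$ *$\eta$-stable* if it is a linearly stable fixed point, that is,
$$\nabla\mathcal R_n(\theta)=0\quad\text{and}\quad0\preceq\nabla^2\mathcal R_n(\theta)\preceq\frac{2}{m\eta}I.\tag{3}$$
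Wu et al. (2025) introduce stability for stochastic gradient descent, but use it only through the last inequality in (3), which is their equation (8). We take (3) as the definition. It involves the Hessian of $\mathcal R_n$ itself, which contains a contribution from the kinks that the almost-everywhere Hessian of a minibatch loss does not see.

**The force on a kink.** Given $s=s_\theta$, define
$$h=(s-s^\star)p=sp-p',\qquad H_\ell(t)=\int\phi\big(\varepsilon_\ell(y-t)\big)h(y)\,dy.$$
Then $H_\ell''=h$ and
$$H_\ell'(\tau_\ell)=-\varepsilon_\ell\int\chi_\ell h=-\varepsilon_\ell\langle s,\chi_\ell\rangle-p(\tau_\ell).\tag{4}$$
Apart from that of Theorem 6, proofs are given in the Appendix.

**Lemma 2.** *The risk is $C^2$ in $\theta$, and for every $\tilde\theta$,*
$$\mathcal R_n(\tilde\theta)-\mathcal R_n(\theta)=\|s_{\tilde\theta}-s_\theta\|^2+\frac2m\sum_\ell\big(\tilde w_\ell H_\ell(\tilde\tau_\ell)-w_\ell H_\ell(\tau_\ell)\big).\tag{5}$$
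*Its partial derivatives are $\frac2mH_\ell(\tau_\ell)$ and $\frac2mw_\ell H_\ell'(\tau_\ell)$, and its Hessian is the quadratic form*
$$2\Big\|\frac1m\sum_\ell(\dot w_\ell\phi_\ell-\varepsilon_\ell w_\ell\dot\tau_\ell\chi_\ell)\Big\|^2+\frac2m\sum_\ell\big(2H_\ell'(\tau_\ell)\dot w_\ell\dot\tau_\ell+w_\ell h(\tau_\ell)\dot\tau_\ell^2\big).\tag{6}$$

It is convenient to merge neurons with the same orientation and kink, and to discard the groups of total weight zero. We call the remaining groups *units*, and write $s_\theta=\sum_ka_k\phi_k$ with $a_k\neq0$.

## 5 Rigidity of stable points

By (2), the quantity $\mathcal R_n(s)-\sigma^{-2}$ formally tends to the loss $\frac1n\sum_i\big(s(z_i)^2+2s'(z_i)\big)$ of Hyvärinen (2005). This loss jumps whenever a kink crosses a sample point, so a kink may either float in a gap or be stopped by a sample point. The following definition records these possibilities.

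**Patterns.** A *segment* is an orientation together with a nonempty set $S$, of the form $\{j,\dots,n\}$ for orientation $+1$ and $\{1,\dots,j\}$ for orientation $-1$. Its gap is the one in which a kink of this orientation must lie for the neuron to be active exactly on $S$. A *pattern* is a set of segments, each declared either *free* or *pinned* to a finite endpoint of its gap, called its *anchor*. An affine function $g$ is *admissible* for a segment if the segment is free or if $g$ vanishes at its anchor.

Let $V\subset\mathbb R^n$ be spanned by the vectors $(g(z_i)\mathbf 1_{i\in S})_i$, over the segments of the pattern and their admissible functions. For $v\in\mathbb R^n$, set
$$E_S(g;v)=\frac1n\sum_{i\in S}\big(g(z_i)v_i+g'\big).$$
The *fit* of the pattern, if it exists, is the vector $v\in V$ such that
$$E_S(g;v)=0\quad\text{for all segments }S\text{ and all admissible }g.\tag{7}$$
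These are the normal equations of Hyvärinen's loss on the pattern. The fit is unique, since the difference of two fits lies in $V\cap V^\perp$. There are $2n$ segments, so the set $\mathcal F$ of all fits has at most $16^n$ elements. It depends only on $z_1,\dots,z_n$.

**Theorem 3.** *Let $\sigma\to0$, and let $\theta$ be $\eta$-stable with $\eta\geq\kappa\sigma^2$ for some fixed $\kappa>0$. Then $\|s_\theta\|=O(1)$ and*
$$\mathcal R_n(\theta)-\mathcal R_n(s^\star)=\sigma^{-2}-O(1).$$
*If moreover $\eta/\sigma^2\to\infty$, then*
$$\min_{v\in\mathcal F}\Big(\max_i|s_\theta(z_i)-v_i|+\Big|\mathcal R_n(\theta)-\frac1{\sigma^2}+\frac{|v|^2}n\Big|\Big)\to0.$$

In the same range $\eta\gtrsim\sigma^2$, Theorem 8 of Wu et al. (2025) bounds the excess risk from below by a quantity of order $A^{-4}\sigma^{-4}\leq\sigma^{20}$. Theorem 3 gives its value up to an additive constant.

We now turn to a converse. Consider a nonempty pattern whose segments $(\varepsilon_k,S_k)$ are all pinned, with anchors $t_k$. Set $\omega_k=1$ if the gap lies to the right of $t_k$, and $\omega_k=-1$ otherwise. If the vectors $\big(\phi(\varepsilon_k(z_i-t_k))\big)_i$ are linearly independent, the fit $v$ exists and has unique coefficients $\bar a_k$ on them. We call such a pattern *strict* if, for every $k$,
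$$G_k:=-\frac{\varepsilon_k}n\sum_{i\in S_k}v_i>0\qquad\text{and}\qquad\omega_k\bar a_k>0.$$

**Proposition 4.** *Take a strict pattern, and a network made of $m_k\geq1$ neurons of orientation $\varepsilon_k$ for each $k$. For small $\sigma$, there is a local minimum $\theta$ of $\mathcal R_n$ such that, uniformly in the $m_k$, one has $s_\theta(z_i)\to v_i$ and*
$$m\,\lambda_{\max}\big(\nabla^2\mathcal R_n(\theta)\big)=(2+o(1))\,\frac L\sigma\,\max_k\frac m{m_k}|\bar a_k|G_k.$$

Strict patterns always exist. For $1<j<k<n$, pin $(-1,\{1,\dots,j\})$ to $z_j$ and $(+1,\{k,\dots,n\})$ to $z_k$. The two vectors have disjoint supports, and (7) gives
$$v_i=\frac{j\,\phi(z_j-z_i)}{\sum_{l\leq j}(z_j-z_l)^2}-\frac{(n-k+1)\,\phi(z_i-z_k)}{\sum_{l\geq k}(z_l-z_k)^2},\tag{8}$$
from which the sign conditions are immediate. This already yields $\binom{n-2}{2}$ distinct limits of local minima. Their weights are $O(1/\rho)$, so for $\rho$ bounded below they satisfy the constraint of Wu et al. (2025).

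## 6 The critical learning rate

The scale $L/\sigma$ has a simple origin. Noise turns each jump of Hyvärinen's loss into a steep wall. By (4), a kink pushed toward this wall by a force of order one stops where $p$ is of order one, at distance about $\sigma L$ from the sample point. There, the curvature $|h|\approx|p'|$ is of order $L/\sigma$.

The main difficulty is to show that a network cannot avoid all the walls, however wide it is.

**Proposition 5.** *Let $\sigma\to0$, and let $\theta$ be $\eta$-stable with $\eta/\sigma^2\to\infty$. Then its units satisfy*
$$\liminf\ \max_k\ \min\big(|a_k|,\,p(\tau_k)\big)>0.$$

The idea is as follows. Between two free kinks of the same orientation, stationarity forces the network to fall from positive to negative values, like a Gaussian score. A continuous function cannot fall in this way twice without rising in between. The proof shows that no arrangement of orientations provides the required rises. This leads to our main result.

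**Theorem 6.** *There exist $c,C,\sigma_0>0$, depending only on $z_1,\dots,z_n$, such that the following holds for all $\sigma\leq\sigma_0$, all widths, and all orientations.*

1. *If $\eta>C\sigma/L$, then $\mathcal R_n$ has no $\eta$-stable point.*
2. *If $0<\eta\leq c\rho\,\sigma/L$, then $\mathcal R_n$ has an $\eta$-stable local minimum.*

*Furthermore, fix a width and orientations with $\rho>0$, and let $\eta_c(\sigma)$ be the supremum of the learning rates admitting a stable local minimum. Then $\eta_c(\sigma)\sqrt{\log(1/\sigma)}/\sigma$ has a positive and finite limit as $\sigma\to0$.*

**Proof.** If the first statement fails, there is a sequence of $\eta$-stable points with $\sigma\to0$ and $\eta L/\sigma\to\infty$. In particular $\eta/\sigma^2\to\infty$, so Proposition 5 provides a unit with $|a_k|$ and $p(\tau_k)$ bounded away from zero. By (4) and Theorem 3, $p(\tau_k)\leq\|s_\theta\|=O(1)$. Lemma 10(a) in the Appendix then gives $|h(\tau_k)|\sim p(\tau_k)L/\sigma$. On the other hand, $|a_kh(\tau_k)|=O(1/\eta)$ by Proposition 9(iv). Hence $\eta L/\sigma=O(1)$, a contradiction.

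The second statement follows from Proposition 4 applied to (8), with all neurons of a given orientation assigned to the corresponding segment.

For the last statement, note that for each ordering of the kinks, the risk is a polynomial in $w$, $\tau$, $\sigma^{\pm1}$, and the values of $\varphi$ and its primitive at the points $(\tau_\ell-z_i)/\sigma$. The real field expanded by all total Pfaffian functions, which include this primitive and the exponential, is o-minimal (Wilkie, 1999). Being an $\eta$-stable local minimum is a first-order condition, so $\eta_c(\sigma)L/\sigma$ is definable in this structure. By the monotonicity theorem (van den Dries, 1998, Chapter 3), it is monotone near $0$. It lies in $[c\rho,C]$, and therefore converges. ∎

**Corollary 7.** *If $\sigma\leq\sigma_0$ and $\eta>C\sigma/L$, then the initializations from which gradient descent on $\mathcal R_n$ converges in $\mathbb R^{2m}$ form a Lebesgue null set.*

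These conclusions also apply to the diffusion schedule $\mu=\sqrt{1-\sigma^2}$. Indeed, the change of variables $(y,w,\tau)\mapsto(y/\mu,\mu^2w,\tau/\mu)$ reduces to $\mu=1$ with noise $\sigma/\mu$, and multiplies the eigenvalues of the Hessian by $1+o(1)$.

**What remains above the threshold.** Some configurations are excluded in Proposition 5 only by exponentially small forces, so training might linger near them. We can identify these plateaus.

**Proposition 8.** *Let $\sigma\to0$, and assume that*
$$\max_\ell(|w_\ell|+|\tau_\ell|)=O(1),\qquad\sqrt m\,|\nabla\mathcal R_n(\theta)|\to0,\qquad m\|\nabla^2\mathcal R_n(\theta)\|_{\mathrm{op}}=o(L/\sigma).$$
*Then every limit point of $(s_\theta(z_i))_i$ is the fit of a pattern with no pinned segment. Conversely, every such fit is computed on the sample by some network, independent of $\sigma$, whose gradient tends to zero and whose Hessian stays bounded.*

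The gaps of such a pattern cut the sample into blocks, and the fit is affine on each block. If the pattern contains a segment with $S=\{1,\dots,n\}$, taking differences in (7) gives $E_B(\cdot\,;v)=0$ for every block $B$. Hence
$$v_i=-\frac{z_i-\operatorname{mean}(B)}{\operatorname{variance}(B)},\qquad i\in B.$$
The plateau is thus a blockwise Gaussian score, the counterpart of the piecewise least-squares fits of Sahs et al. (2020). With a single block, it is the score of the Gaussian fitted to the whole sample.

## 7 Conclusion

In one-dimensional denoising score matching, stable minima disappear at a learning rate of order $\sigma/\sqrt{\log(1/\sigma)}$. Between $\sigma^2$ and this threshold, their values on the sample approach finitely many noiseless estimators. At larger learning rates, implicit regularization has to be understood through trajectories that do not converge.

Several questions remain. Our analysis is asymptotic for a fixed sample, and the constants $C$ and $\sigma_0$ are not explicit, so their dependence on $n$ is open. We do not prove that training approaches the plateaus of Proposition 8. Finally, Proposition 5 relies on the order of the real line, and we do not know whether it has a multivariate analogue.

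# Appendix

**Organization of the Appendix.** Appendix A establishes a priori estimates on stable points. Appendix B uses them to prove the results of the main text. Both rely on three self-contained lemmas, collected in Appendix C. Throughout, $s=s_\theta$ and, unless stated otherwise, $v=(s(z_i))_i$.

## A Auxiliary proposition

**Proposition 9.** *Let $\sigma\to0$, and let $\theta$ be $\eta$-stable with $\eta\geq\kappa\sigma^2$. The following holds for small $\sigma$, uniformly over the units.*

- *(i) One has $\int g\chi_kh=0$ for every affine $g$, and $\mathcal R_n(\theta)=\sigma^{-2}-\|s\|^2$.*
- *(ii) One has $\sum_k|a_k|=O(\eta^{-1/2})$, $|v|=O(\sigma^{-1/2})$, and $p(\tau_k)=O(\sigma^{-1/2})$. In particular, Lemma 10 applies and $d(\tau_k)/\sigma\to\infty$.*
- *(iii) There is at least one unit, every unit is active at some sample point, and distinct units have distinct segments.*
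- *(iv) One has $|a_kh(\tau_k)|=O(1/\eta)$.*
- *(v) For intervals whose finite endpoints are kinks of units, the remainder in Lemma 11 is $O(\sigma/\sqrt\eta)+o(1)$.*

**Proof.**

**First-order conditions.** Every neuron satisfies $H_\ell(\tau_\ell)=0$. Every unit contains a neuron of nonzero weight, so it also satisfies $H_k'(\tau_k)=0$. This gives $\int g\chi_kh=0$. Summing over the units yields $\int sh=0$, that is,
$$\|s\|^2=-\int s'p.\tag{9}$$
With (2), this proves (i), and shows that $\|s\|\leq1/\sigma$. If there were no unit, we would have $h=-p'$ and $H_\ell(\tau_\ell)=\varepsilon_\ell\int\chi_\ell p\neq0$, which is impossible.

**Second-order conditions.** Restrict (6) to perturbations that move the kinks of each unit together and freeze the discarded neurons. We obtain the positive semidefinite form
$$Q(\dot a,\dot\tau)=2\Big\|\sum_k(\dot a_k\phi_k-\varepsilon_ka_k\dot\tau_k\chi_k)\Big\|^2+2\sum_ka_kh(\tau_k)\dot\tau_k^2.$$
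By (3), $Q(0,\dot\tau)\leq2/\eta$ whenever all $|\dot\tau_k|\leq1$. Moving a single unit gives
$$0\leq a_k^2\|\chi_k\|^2+a_kh(\tau_k)\leq1/\eta.\tag{10}$$
Next, apply the Cauchy–Schwarz inequality for $Q$ to two perturbations: the one with $\dot a_j=1$ alone, and the one with $\dot a=0$ and $\dot\tau_k=-\varepsilon_k\operatorname{sign}(a_k)$. This gives, for every unit $j$,
$$\sum_k|a_k|\langle\phi_j,\chi_k\rangle\leq\eta^{-1/2}\|\phi_j\|.\tag{11}$$

Call a unit *remote* if $\varepsilon_k=1$ and $\tau_k>z_n+2n\sigma$, or if $\varepsilon_k=-1$ and $\tau_k<z_1-2n\sigma$. Let $j,k$ be non-remote units of orientation $+1$, and put $D=z_n+(2n+1)\sigma-\tau_j\geq\sigma$. The half-line $y>z_n+(2n+1)\sigma$ has $p$-mass at least some $c_n>0$ depending only on $n$. On it, $\chi_k=1$ and $\phi_j\geq D$. Since $\|\phi_j\|\leq D+\sigma\leq2D$, we get $\langle\phi_j,\chi_k\rangle\geq c_n\|\phi_j\|/2$.

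By (11) and symmetry, the sum $M$ of $|a_k|$ over the non-remote units satisfies $M=O(\eta^{-1/2})=O(1/\sigma)$. These units form an $M$-Lipschitz function $f$, equal to $s$ on $[z_1-\sigma,z_n+\sigma]$. Each interval $[z_i-\sigma,z_i+\sigma]$ has mass at least $1/n^2$, so
$$|v_i|\leq n\|s\|+M\sigma.\tag{12}$$

**There is no remote unit.** Suppose, by symmetry, that there is one of orientation $+1$. Let $\tau$ be the smallest kink of such a unit, let $\tau'$ be the next one (or $+\infty$), and set $I=(\tau,\tau')$. By (i), the residual $r=s-s^\star$ is orthogonal to affine functions in $L^2(p\mathbf 1_I)$. In particular, it has mean zero on $I$ and is not strictly monotone there.

On $I$, the function $s-f$ is affine, and $s^{\star\prime}=-\sigma^{-2}+o(1)$ uniformly by (16) below. Thus the essential oscillation of $r'$ on $I$ is at most $2M+1$. Since $r$ is not strictly monotone, $|r'|\leq2M+1$ almost everywhere on $I$. For $Y\sim p$, it follows that
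$$|r(\tau)|\leq(2M+1)\,\mathbb E[Y-\tau\mid Y\in I]\leq(2M+1)\sigma=O(1).$$
Here we used that the mean excess of a Gaussian over a level above its mean is at most $\sigma$. On the other hand, $s(\tau)=f(\tau)$ and $s^\star(\tau)\leq(z_n-\tau)/\sigma^2$, so (12) gives
$$r(\tau)\geq(\tau-z_n)(\sigma^{-2}-M)-|v_n|\geq n/\sigma-O(1).$$
This is a contradiction.

**Conclusion.** We now have $s=f$, and (9) gives $\|s\|^2\leq M=O(1/\sigma)$. Then (ii) follows from (12), from $p(\tau_k)=|\langle s,\chi_k\rangle|\leq\|s\|$, and from (1), which yields $\varphi(d(\tau_k)/\sigma)=O(\sigma^{1/2})$. This last estimate and the bound on $|v|$ prove (v). Statement (iv) follows from (10) and $a_k^2=O(1/\eta)$.

Finally, since $d(\tau_k)/\sigma\to\infty$, a unit inactive on the sample would be remote. If two units had the same segment, $h$ would be orthogonal to affine functions on the interval between their kinks, contradicting Lemma 10(b). This proves (iii). ∎

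## B Proofs of the main results

### B.1 Proof of Lemma 2

By (2), $\mathcal R_n(\tilde\theta)-\mathcal R_n(\theta)=\|s_{\tilde\theta}-s_\theta\|^2+2\int(s_{\tilde\theta}-s_\theta)h$, which is (5). The map $\theta\mapsto s_\theta$ is $C^1$ with values in $L^2(p)$, because $\chi_\ell$ depends continuously on $\tau_\ell$ in this space. This gives the gradient. The quantities $H_\ell(t)$ and $H_\ell'(t)$ have jointly continuous partial derivatives in $(t,\theta)$, so the gradient is $C^1$. Expanding (5) to second order gives (6). ∎

### B.2 Proof of Theorem 3

It suffices to show that every subsequence has a further subsequence along which the claims hold. By Proposition 9(iii), there are at most $2n$ units. We may thus assume that their segments $S_k$ are constant and that each $p(\tau_k)$ has a limit in $[0,\infty]$.

Declare a unit free if this limit is zero. Otherwise, $d(\tau_k)\to0$ by (1), so we may assume that $\tau_k$ tends to an endpoint of its gap, and we pin the unit there. This defines a pattern, with associated space $V$.

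For a pinned unit, Lemma 10(a) and Proposition 9(iv) give $|a_k|\,d(\tau_k)=O(\sigma^2/\eta)$. Moving each pinned kink to its anchor produces a function whose values on the sample lie in $V$. Therefore
$$\operatorname{dist}(v,V)=O(\sigma^2/\eta).$$
Next, apply Lemma 11 to the identity $\int g\chi_kh=0$, for a fixed admissible $g$. The boundary term tends to zero for both types of unit, so
$$E_{S_k}(g;v)=O(\sigma/\sqrt\eta)+o(1).$$
This bounds the inner products of $v$ with a fixed spanning family of $V$. Hence $v$ is bounded.

Since $\big|\|s\|-|v|/\sqrt n\big|\leq\sigma\sum_k|a_k|=O(\sigma/\sqrt\eta)$, the first claim follows from Proposition 9(i). If $\eta/\sigma^2\to\infty$, all the error terms vanish. Every limit point of $v$ then lies in $V$ and satisfies (7), so it is the fit of the pattern, and the second claim follows. ∎

### B.3 Proof of Proposition 4

Let the kinks vary in the box $\tau_k=t_k+\omega_k\sigma u_k$, $u_k\in[L/2,2L]$. Choose $a(\tau)$ to minimize $\mathcal R_n(\sum_ka_k\phi_k)$. By (2), this means solving
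$$\sum_ja_j\langle\phi_j,\phi_k\rangle=-\varepsilon_k\int\chi_kp,$$
or equivalently $H_k(\tau_k)=0$ for all $k$. Uniformly on the box, this system converges to the invertible system (7). Hence $a(\tau)$ is continuous, $a_k(\tau)\to\bar a_k$, and (4) gives
$$H_k'(\tau_k)=G_k-p(\tau_k)+o(1).$$
By (1), $p(\tau_k)\to\infty$ on the face $u_k=L/2$, and $p(\tau_k)\to0$ on the face $u_k=2L$. The Poincaré–Miranda theorem provides a point of the box where all the $H_k'(\tau_k)$ vanish. There, $p(\tau_k)\to G_k$, so Lemma 10(a) yields
$$a_kh(\tau_k)=(1+o(1))\,|\bar a_k|G_kL/\sigma>0.$$

Give each of the $m_k$ neurons of group $k$ the kink $\tau_k$ and the weight $ma_k/m_k$. Then $H_\ell(\tau_\ell)=H_\ell'(\tau_\ell)=0$ and $w_\ell H_\ell''(\tau_\ell)>0$ for every neuron. Thus $\tilde w_\ell H_\ell(\tilde\tau_\ell)\geq0$ for $\tilde\theta$ near $\theta$, and (5) shows that $\theta$ is a local minimum.

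By (6), the Hessian is the sum of a diagonal matrix with nonzero entries $2a_kh(\tau_k)/m_k$, and of a positive semidefinite matrix of trace $O(1/\min_km_k)$. The formula for $\lambda_{\max}$ follows. ∎

### B.4 Proof of Proposition 5

Suppose that the conclusion fails, and extract a subsequence as in Appendix B.2. We may assume that $a_k\to0$ for every pinned unit, and that $v$ tends to the fit $\bar v$ of the pattern. The pattern is nonempty, and each segment has a nonconstant admissible function, so (7) forces $\bar v\neq0$. Let $f$ be the sum of the free units. Then $f(z_i)\to\bar v_i$, so there is at least one free unit. We shall contradict Lemma 12. Note that $h$ always refers to the full network $s$.

**Moment identities.** Consider the affine functions
$$\psi(t)=\int(y-t)h(y)\,dy,\qquad\bar\psi(t)=\frac1n\sum_{i=1}^n\big((z_i-t)\bar v_i+1\big).$$
We may assume that $\psi\equiv0$ either along the whole subsequence or nowhere along it. By Proposition 9(i), every unit satisfies
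$$\int_{-\infty}^{\tau_k}gh=\frac{1+\varepsilon_k}2\int_{\mathbb R}gh\qquad\text{for all affine }g.$$
In particular, if $\psi\not\equiv0$, two units cannot share a kink.

Let $\tau_1<\dots<\tau_K$ be the distinct free kinks. They cut $\mathbb R$ into open *pieces* $I_0,\dots,I_K$. Put $B_j=\{i:z_i\in I_j\}$, and call $I_j$ *empty* if $B_j=\emptyset$. If $\psi\not\equiv0$, define $\delta_j=(\varepsilon_{j+1}-\varepsilon_j)/2$, with $\varepsilon_0=-1$ and $\varepsilon_{K+1}=1$. If $\psi\equiv0$, set $\delta_j=0$. We may assume that $K$, the $B_j$, and the $\delta_j$ are constant. In both cases,
$$\int_{I_j}(y-t)h(y)\,dy=\delta_j\psi(t)\qquad\text{for all }t.\tag{13}$$
The boundary terms in Lemma 11 tend to zero at free kinks. Passing to the limit gives
$$E_{B_j}(g;\bar v)=\delta_jE_{\{1,\dots,n\}}(g;\bar v)\qquad\text{for all affine }g.\tag{14}$$
By (13) and Lemma 10(b),
$$\text{every empty piece }I_j\text{ contains a point }t\text{ with }\delta_j\psi(t)<0.\tag{15}$$

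**Falling pieces.** On each $B_j$, the vector $\bar v$ is an affine function of $z_i$, being a limit of such functions. Call a nonempty piece *falling* if its first and last sample points $z_a,z_b$ satisfy $\bar v_a>0>\bar v_b$. For small $\sigma$, the function $f$ has negative slope and an interior zero on such a piece. By continuity of $f$, two falling pieces cannot be adjacent.

We claim that *a nonempty piece is falling whenever $\delta_j\bar\psi\leq0$ at all its sample points*. Indeed, (14) with $g(y)=y-t$ then gives
$$\sum_{i\in B_j}(z_i-t)\bar v_i=n\delta_j\bar\psi(t)-|B_j|<0\qquad\text{for all }t\in[z_a,z_b].$$
Taking for $t$ the mean of these sample points shows that $a<b$ and that $\bar v$ is decreasing on $B_j$. Taking $t=z_a$ and $t=z_b$ shows that $\bar v$ takes both signs there. This proves the claim.

Together with (15), the claim shows that every piece with $\delta_j=0$ is falling. If $\psi\equiv0$, all $K+1\geq2$ pieces are falling, which is impossible. So $\psi\not\equiv0$. Label the falling pieces $\mathsf D$, and label the others $\mathsf P$ or $\mathsf N$ according as $\delta_j=1$ or $\delta_j=-1$. Condition (a) of Lemma 12 holds, and it remains to check (b), (c), and (d).

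We may reflect the problem by replacing $z_i$ with $-z_i$ and $s(y)$ with $-s(-y)$. This reverses the order of the pieces, preserves their labels, and replaces $\psi(t)$ and $\bar\psi(t)$ with $\psi(-t)$ and $\bar\psi(-t)$.

**Case 1: $\bar\psi\equiv0$.** By the claim, the pieces labeled $\mathsf P$ or $\mathsf N$ are exactly the empty ones. After extraction and reflection, assume that $\int h\leq0$, so that $\psi$ is nondecreasing. By (15), $\psi$ is negative somewhere on each $\mathsf P$ and positive somewhere on each $\mathsf N$. This gives (b).

The last piece is not empty. Otherwise $\delta_K=1$, and (13) with Lemma 10(b) would give $\int h=\int_{I_K}h>0$. Also, two empty pieces are not adjacent: their $\delta_j$ would cancel, and (13) would contradict Lemma 10(b) on the interval that they form. Hence a $\mathsf P$ that immediately follows a $\mathsf D$ is also followed by a $\mathsf D$. On such a piece, $f$ goes from negative to positive values, which gives (c).

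Finally, suppose that $I_0$ is labeled $\mathsf P$. Then $h<0$ on $I_0$, and (13) gives $\psi(t)>0$ for all $t\geq\tau_1$. By (15), there is no other $\mathsf P$, so (d) holds trivially.

**Case 2: $\bar\psi\not\equiv0$.** An empty piece would have $\delta_j=0$ by (14), contradicting (15). So no piece is empty. After reflection, assume that $\beta:=\frac1n\sum_i\bar v_i\geq0$. Then $\bar\psi$, whose slope is $-\beta$, is nonincreasing. By the claim, $\bar\psi$ is positive at some sample point of each $\mathsf P$ and negative at some sample point of each $\mathsf N$. This gives (b).

Taking $g=1$ in (14) shows that each $\mathsf P$ contains a sample point with $\bar v_i\geq0$. If this piece immediately follows a $\mathsf D$ with last sample point $z_b$, then the value of $f$ at its left endpoint is less than $f(z_b)$, which tends to $\bar v_b<0$. This gives (c).

Now suppose that $I_0$ and some later piece are labeled $\mathsf P$. Then $I_1$ is labeled $\mathsf D$, by (b) and because $\delta_1\neq1$. Moreover, $\bar\psi>0$ on $I_0\cup I_1$. Since $\bar\psi(y)=\bar\psi(0)-\beta y$, we have
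$$E_{\{1,\dots,n\}}(\bar\psi;\bar v)=\bar\psi(0)\beta-\beta\bar\psi(0)=0.$$
By (14) with $g=\bar\psi$, the products $\bar\psi(z_i)\bar v_i$ therefore have average $\beta$ on every $B_j$.

Let $z_a$ be the first sample point of $I_1$, so that $\bar v_a>0$. The set $B_1$ has other elements, and each of them satisfies $\bar\psi(z_i)\bar v_i<\bar\psi(z_i)\bar v_a\leq\bar\psi(z_a)\bar v_a$. Hence $\bar\psi(z_a)\bar v_a>\beta$. Some $i\in B_0$ then satisfies
$$\bar\psi(z_i)\bar v_i\leq\beta<\bar\psi(z_a)\bar v_a\leq\bar\psi(z_i)\bar v_a.$$
Thus $\bar v_i<\bar v_a$, and $f(z_i)<f(z_a)<f(\tau_1)$ for small $\sigma$. This gives (d).

In both cases, the labeling contradicts Lemma 12. ∎

### B.5 Proof of Corollary 7

We follow the argument of Lee et al. (2016) and Ahn et al. (2022), and verify the nondegeneracy that it requires. Let $T(\theta)=\theta-m\eta\nabla\mathcal R_n(\theta)$.

**Preimages of null sets are null.** The function $\det DT$ is continuous. It is analytic on each of the $m!$ open convex chambers defined by a strict ordering of the kinks. Take $w=0$ and all kinks equal to $t$, a point in the closure of every chamber. By (4) and (6), the Hessian there is
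$$2\Big\|\frac1m\sum_\ell\dot w_\ell\phi_\ell\Big\|^2-\frac4mp(t)\sum_\ell\dot w_\ell\dot\tau_\ell.$$
The first form has one nonzero eigenvalue for each orientation present. As $t\to\infty$, it tends to $0$ for orientation $+1$ and to $\infty$ for orientation $-1$, while $p(t)\to0$. Hence $1/(m\eta)$ is not an eigenvalue of the Hessian for large $t$. So $\det DT$ is not identically zero on any chamber, and $T$ is a local diffeomorphism outside a null set. This proves the claim.

**Trapped orbits.** Let $\theta^\star$ be a critical point. By Theorem 6, the symmetric matrix $DT(\theta^\star)$ has eigenvalues of modulus larger than one. Let $U$ be the sum of the corresponding eigenspaces, and let $\lambda>1$ be the smallest such modulus. Choose a closed ball around $\theta^\star$ on which $\|DT-DT(\theta^\star)\|_{\mathrm{op}}\leq(\lambda-1)/4$.

Suppose that the difference $x$ of two points of this ball satisfies $|x_{U^\perp}|\leq|x_U|$. Then the difference of their images satisfies the same inequality, and $|x_U|$ is multiplied by at least $(\lambda+1)/2$. Therefore the closed set of points whose orbits stay in the ball meets each translate of $U$ at most once. By Fubini's theorem, this set is null.

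The interiors of countably many such balls cover the critical points. A convergent orbit has a critical limit, so it eventually stays in one of these balls. The first step concludes the proof. ∎

### B.6 Proof of Proposition 8

The function $s$ is $O(1)$-Lipschitz, and $|v|$ and $\|s\|$ are bounded. The diagonal entries of (6) show that $\max_\ell|w_\ell h(\tau_\ell)|=o(L/\sigma)$. The assumption on the gradient and the Cauchy–Schwarz inequality give
$$\frac1m\sum_\ell|w_\ell|\big(|H_\ell(\tau_\ell)|+|H_\ell'(\tau_\ell)|\big)\to0.$$
Define the mass of a set of neurons as the sum of their $|w_\ell|/m$. By (4), the neurons with $p(\tau_\ell)\geq\|s\|+1$ satisfy $|H_\ell'(\tau_\ell)|\geq1$, so their mass tends to zero. For fixed $\gamma>0$, those with $\gamma\leq p(\tau_\ell)\leq\|s\|+1$ satisfy $|h(\tau_\ell)|\geq\gamma L/(2\sigma)$ by Lemma 10(a), so their mass also tends to zero.

By Markov's inequality and a diagonal argument, we can thus remove a set of vanishing mass so that $p(\tau_\ell)$, $H_\ell(\tau_\ell)$, and $H_\ell'(\tau_\ell)$ tend to zero uniformly over the remaining neurons. Along a subsequence, the remaining neurons that are active on the sample define a constant set of segments, which we declare free. Then $\operatorname{dist}(v,V)\to0$, and Lemma 11 gives (7) in the limit.

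Conversely, on the sample, any affine function restricted to a segment is a linear combination of two neurons whose kinks are fixed, distinct points of its gap. This realizes the fit by a fixed network. For the empty pattern, use one neuron that is inactive on the sample. By Lemma 11 and (7), $H_\ell(\tau_\ell)$ and $H_\ell'(\tau_\ell)$ tend to zero. Since also $h(\tau_\ell)\to0$, the conclusion follows from Lemma 2. ∎

## C Technical lemmas

Let $Z_y$ take the value $z_i$ with probability proportional to $\varphi((y-z_i)/\sigma)$. Direct differentiation, as in Wu et al. (2025), gives
$$s^\star(y)=\frac{\mathbb E Z_y-y}{\sigma^2},\qquad s^{\star\prime}(y)=\frac{\operatorname{Var}Z_y}{\sigma^4}-\frac1{\sigma^2}.\tag{16}$$
If $d(y)\leq\Delta/4$ or $y\notin[z_1,z_n]$, then $Z_y$ differs from the sample point nearest to $y$ with probability at most $ne^{-\Delta^2/(4\sigma^2)}$.

The first lemma describes $h=sp-p'$ near the sample points and inside the gaps.

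**Lemma 10.** *Let $\sigma\to0$, and let $s$ be $M$-Lipschitz with $\sigma^2M\to0$ and $\sigma|v|\to0$.*

- *(a) Suppose that $\gamma\leq p(t)=o(1/\sigma)$ for a fixed $\gamma>0$, and let $z$ be the sample point nearest to $t$. Then $h(t)=(1+o(1))\,p(t)(t-z)/\sigma^2$. If moreover $p(t)=O(1)$, then $|t-z|\sim\sigma L$.*
- *(b) For small $\sigma$, the following holds for every nonempty open interval $I$ on which $d\geq\sigma$. If $I$ lies to the right of the sample, then $h>0$ on $I$. If it lies to the left, then $h<0$ on $I$. In all cases, there is $t\in I$ such that $\int_I(y-t)h(y)\,dy<0$.*

**Proof.** The assumptions imply that $\sigma^2|s(y)|=o(d(y))$ uniformly on $\{d\geq\sigma\}$.

(a) By (1), $\gamma\sigma\leq\varphi(d(t)/\sigma)\leq n\sigma p(t)$. Hence $d(t)\to0$ and $d(t)/\sigma\to\infty$, and $d(t)\sim\sigma L$ if $p(t)$ is bounded. By (16), $s^\star(t)=(z-t)/\sigma^2+o(1)$, which dominates $s(t)$.

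(b) For small $\sigma$, we have $\sigma^2|s|\leq d/2$ on $I$. The signs outside $[z_1,z_n]$ follow from (16), since $z_1\leq\mathbb EZ_y\leq z_n$.

Suppose now that $I\subset(z_i,z_{i+1})$ and that $s-s^\star$ vanishes at $y\in I$. Then $|\mathbb EZ_y-y|\leq d(y)/2$, so $\mathbb EZ_y$ lies in the same gap, at distance at least $\sigma/2$ from its endpoints. Since $(Z_y-z_i)(Z_y-z_{i+1})\geq0$,
$$\operatorname{Var}Z_y\geq(\mathbb EZ_y-z_i)(z_{i+1}-\mathbb EZ_y)\geq\sigma\Delta/4.$$
Thus $s^{\star\prime}(y)\geq\Delta/(4\sigma^3)-\sigma^{-2}>M$, and $s-s^\star$ is strictly decreasing near each of its zeros in $I$. It therefore has at most one zero there.

If there is a zero, take it as $t$. Otherwise, $h$ has constant sign on $I$. We then take $t\in I$ to the right of the barycenter of $|h|\mathbf 1_I$ if $h>0$, and to its left if $h<0$. ∎

The next lemma turns integrals against $h$ into sums over the sample.

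**Lemma 11.** *Let $s$ be $M$-Lipschitz, and let $g$ be a fixed affine function. Let $I=(\alpha,\beta)$ be an interval whose finite endpoints satisfy $d\geq u\sigma$ with $u>0$, and put $S=\{i:z_i\in I\}$. Then, as $\sigma\to0$,*
$$\int_Igh=E_S(g;v)-[gp]_\alpha^\beta+O\Big(M\sigma+(1+|v|)\Big(\sigma+\frac{\varphi(u)}u\Big)\Big).$$
*A boundary term $g(t)p(t)$ tends to zero if $p(t)\to0$. It also does so if $d(t)/\sigma\to\infty$ and $g$ vanishes at the sample point nearest to $t$.*

**Proof.** With $Y_i\sim\mathcal N(z_i,\sigma^2)$, integration by parts gives
$$\int_Igh+[gp]_\alpha^\beta=\frac1n\sum_i\mathbb E\big[\mathbf 1_I(Y_i)\big(g(Y_i)s(Y_i)+g'\big)\big].$$
Replacing $s(Y_i)$ by $v_i$ costs $O(M\sigma)$. Replacing $g(Y_i)$ by $g(z_i)$ then costs $O(\sigma|v|)$. Finally, $\mathbf 1_I(Y_i)\neq\mathbf 1_I(z_i)$ with probability at most $2\varphi(u)/u$.

For the boundary terms, let $z$ be the sample point nearest to $t$. By (1),
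$$|g(t)|p(t)\leq|g(z)|p(t)+|g'|\,\frac{d(t)}\sigma\,\varphi\Big(\frac{d(t)}\sigma\Big),$$
and $p(t)\to0$ implies $d(t)/\sigma\to\infty$. ∎

The last lemma is the combinatorial obstruction behind Proposition 5.

**Lemma 12.** *Let $f(y)=\sum_{k=1}^Ka_k\phi(\varepsilon_k(y-\tau_k))$, with $K\geq1$ and $\tau_1<\dots<\tau_K$. Let $I_0,\dots,I_K$ be the open pieces cut by the kinks, and set $\delta_j=(\varepsilon_{j+1}-\varepsilon_j)/2$, with $\varepsilon_0=-1$ and $\varepsilon_{K+1}=1$. There is no labeling of the pieces by $\mathsf D,\mathsf P,\mathsf N$ with all of the following properties.*

- *(a) On each $\mathsf D$, the function $f$ has negative slope and an interior zero. Each $\mathsf P$ has $\delta_j=1$, and each $\mathsf N$ has $\delta_j=-1$.*
- *(b) Every $\mathsf P$ lies to the left of every $\mathsf N$.*
- *(c) The slope is positive on every $\mathsf P$ that immediately follows a $\mathsf D$.*
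- *(d) If $I_0$ is labeled $\mathsf P$ and is not the only such piece, then the slope on $I_0$ is positive.*

**Proof.** Let $f_j$ be the affine function that agrees with $f$ on $I_j$. We have
$$\sum_{j=0}^K\delta_jf_j\equiv0.\tag{17}$$
Indeed, a neuron with $\varepsilon_k=1$ contributes to the pieces $j\geq k$, and a neuron with $\varepsilon_k=-1$ contributes to the pieces $j<k$. In both cases, the corresponding $\delta_j$ telescope to zero.

Suppose that a labeling exists. The nonzero $\delta_j$ alternate in sign, and the first and last of them equal $1$. On a $\mathsf D$, the function $f$ is positive at a finite left endpoint and negative at a finite right endpoint. Consequently, adjacent pieces have different labels, and an $\mathsf N$ is neither first nor last.

**Case 1: there is no $\mathsf N$.** The labels alternate between $\mathsf P$ and $\mathsf D$. Every $\mathsf D$ is adjacent to a $\mathsf P$, and so has $\delta_j\leq0$. If there is a single $\mathsf P$, it carries the only nonzero $\delta_j$, and $f$ vanishes on it by (17). This is impossible next to a $\mathsf D$. Otherwise, every $\mathsf P$ has positive slope by (c) and (d). Then $\sum_j\delta_jf_j'>0$, contradicting (17).

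**Case 2: there is an $\mathsf N$.** Let $I_q$ be the first one, with left endpoint $\tau_q$. By (b), the labels to its right read $\mathsf D,\mathsf N,\mathsf D,\dots,\mathsf D$. On each of these later $\mathsf N$, the function $f$ rises through zero. Each of these $\mathsf D$ has $\delta_j\geq0$, and at least one has $\delta_j=1$. Thus $F=\sum_{j>q}\delta_jf_j$ is a nonempty sum of decreasing affine functions that vanish to the right of $\tau_q$, and
$$F'<0,\qquad F(\tau_q)>0.$$
We evaluate the other terms of (17) at $\tau_q$.

- The pieces $q-1$ and $q$ together contribute $(\delta_{q-1}-1)f(\tau_q)$. This is zero if $I_{q-1}$ is a $\mathsf P$, and nonnegative if it is a $\mathsf D$.
- A $\mathsf D$ with $j<q-1$ is followed by a $\mathsf P$. So $\delta_j\leq0$ and $f_j(\tau_q)<0$, and its contribution is nonnegative.
- A $\mathsf P$ with $j<q-1$ is followed by a $\mathsf D$. So $f$ is positive at its right endpoint, and its contribution is positive unless its slope is negative.

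By (17), some $\mathsf P$ with $j<q-1$ must have negative slope. By (c) and (d), this piece is $I_0$ and is the only $\mathsf P$. The labels therefore begin with $\mathsf P,\mathsf D,\mathsf N,\mathsf D$, so that $q=2$, $\delta_1=0$, and $f_2'>0$. But then
$$\sum_j\delta_jf_j'=f_0'-f_2'+F'<0,$$
which again contradicts (17). ∎
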